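# Robust Interpolation Makes Overfitting Benign: An Exact Law of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule overfits benignly if it fits noisy labels exactly and still approaches the Bayes risk. The two most basic interpolating rules, which return the shortest or a random interpolator, are known to fall short of this. We show that requiring adversarial robustness repairs both. For data made of an arbitrary low-dimensional signal plus high-dimensional Gaussian noise, we determine the number of bits needed to interpolate a sample under $\ell_2$ attacks, including the leading constant. The lower bound holds for every architecture and controls the excess risk of every robust interpolator. When the Bayes classifier is robust, three rules attain the Bayes risk: the shortest robust interpolator, a random robustly interpolating ReLU network of any fixed depth, and noisy adversarial training run to equilibrium. They do so on clean data and under every attack weaker than the training attack. The label noise may have any rate below $1/2$, and the sample size may far exceed the dimension. The guarantees are statistical and come with no bound on running time.

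## 1. Introduction

Large models often predict well even after fitting every mislabeled training example. When the test error approaches the Bayes risk, this is called *benign overfitting* (Bartlett et al., 2020). It is not automatic. With label noise $\beta$, the shortest interpolating program has limiting error $2\beta(1-\beta)$ (Manoj & Srebro, 2023). So do minimal and random interpolating threshold networks (Harel et al., 2024). Such overfitting is called *tempered* (Mallinar et al., 2022).

Adversarial training (Madry et al., 2018) asks a model to fit each label, right or wrong, on a whole ball around the input. This is usually expected to make overfitting worse (Rice et al., 2020). Wang et al. (2024) showed that it can still be benign for two-layer networks on a two-cluster mixture. Their theorem needs dimension $d\gtrsim n^2\log n$, a small noise rate, and an attack that is a small fraction of the cluster separation. They ask about more general distributions, about $n$ comparable to $d$, and about the transition in attack strength.

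Behind these questions lies a more basic one: what does fitting noise *robustly* do to generalization, whatever the architecture? We answer it by computing how much information robust interpolation requires. Our contributions are as follows.

1. We prove an exact law of robustness. With ambient noise of variance $\sigma^2$ per coordinate, interpolating $n$ examples at radius $\alpha$ takes $(\Gamma_\alpha+o(1))\,n/(2\sigma^2)$ nats, where $\Gamma_\alpha$ is the value of a transport problem between the classes. If the Bayes classifier is robust, this is $2\alpha^2/\sigma^2$ nats per mislabeled example, and deep ReLU networks with Gaussian weights attain it.
2. We deduce benign overfitting, in clean and robust error, for shortest networks, typical networks and equilibrium adversarial training. The robust test error jumps from the Bayes risk to one exactly at the training radius.
3. We show that robustness is the cause. On two-cluster data, the shortest non-robust interpolator is tempered. We also find a small-sample regime of robust overfitting, in which the robust radius on test data shrinks to exactly $(1-2\beta)\alpha$.

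### 1.1. Related Work

**Benign and Tempered Overfitting.** Benign overfitting under adversarial training has been studied for linear classifiers (Chen et al., 2023), two-layer networks (Wang et al., 2024) and two-layer vision transformers (Zhang et al., 2026). These analyses follow gradient descent in a specific model. We instead use the plan of Manoj & Srebro (2023) and Harel et al. (2024), who match a construction of an interpolator against an Occam or PAC-Bayes bound (McAllester, 1999). Both halves change under robustness, and so does the conclusion.

**Robust Overfitting.** Sanyal et al. (2020) and Paleka & Sanyal (2023) show that interpolating label noise can force adversarial vulnerability. Donhauser et al. (2021), Hao & Zhang (2024) and Peng & Yang (2026) prove further negative results for linear models and for regression.

**Laws of Robustness.** Bubeck et al. (2021) conjectured that fitting noise smoothly requires overparameterization, and Bubeck & Sellke (2021) proved a general form by isoperimetry. Recent extensions cover arbitrary weights (Shmalo, 2026) and log-concave inputs (Peter, 2026). More et al. (2026) study the connection with robust generalization. Closest to our lower bound, von Berg et al. (2026) treat classifiers through the signed distance to the decision boundary, a device we also use. These laws hold up to constant or logarithmic factors. Our application needs the exact constant, which ordinary concentration does not give. We obtain it from the symmetrized Talagrand inequality of Fathi (2018), a form of the Blaschke–Santaló inequality.

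## 2. Preliminaries

**Notation.** We write $\gamma=\mathsf N(0,I_d)$, $\mathcal B(x,\alpha)$ for the closed Euclidean ball, and $t_+=\max\{t,0\}$. We set $\operatorname{sgn}(0)=1$. Logarithms are natural, and $W_2$ is the quadratic Wasserstein distance. "W.h.p." means with probability tending to one as $n\to\infty$. Limits of random quantities are in probability.

### 2.1. Problem Setup

**Definition 2.1 (Data Distribution).** Let $P$ be any distribution on $Z\times\{\pm1\}$, with $Z\subset\mathbb R^k$ compact. Let $U\in\mathbb R^{d\times k}$ have orthonormal columns. An example $(x,y)$ is generated by
$$(z,y)\sim P,\qquad \xi\sim\gamma\ \text{independently},\qquad x=Uz+\sigma\xi .$$
The learner sees $n$ independent examples $(x_i,y_i)$ and knows neither $P$ nor $U$.

Let $\eta(z)=\mathbb E[y\mid z]$ and $q(z)=(1-|\eta(z)|)/2$. The Bayes risk of $P$ is $L^*=\mathbb E\,q(z)$, and no classifier of $x$ does better.

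In the *two-cluster model*, $z$ is uniform on $\{\pm1\}$, and $y$ is $z$ flipped independently with probability $\beta\in(0,1/2)$. This is the Gaussian model of Wang et al. (2024) with inputs divided by the signal size $\|\mu\|$. Thus $\sigma=1/\|\mu\|$, and our $\alpha$ is their $\alpha/\|\mu\|$.

**Robust Loss.** The clean and robust test errors of a continuous function $f$ are
$$L(f)=\mathbb P(\operatorname{sgn}f(x)\ne y),\qquad L_\rho(f)=\mathbb P\Big(\min_{\tilde x\in\mathcal B(x,\rho)}yf(\tilde x)\le0\Big).$$
Given a training radius $\alpha\ge0$, the set of *robust interpolators* is
$$V=\{f\text{ continuous}:\ y_if>0\text{ on }\mathcal B(x_i,\alpha)\text{ for all }i\}.$$

Let $L^*_\alpha$ be the infimum of $P(\min_{\mathcal B(z,\alpha)}yF\le0)$ over continuous $F:\mathbb R^k\to\mathbb R$. We say that *the Bayes classifier is robust* if $L_\alpha^*=L^*$. In the two-cluster model, $L^*_\alpha=L^*=\beta$ for all $\alpha<1$. For every $P$, we have $L^*_\alpha\downarrow L^*_0=L^*$ as $\alpha\downarrow0$. To see this, approximate $\{\eta\ge0\}$ and $\{\eta<0\}$ from inside by compact sets, which are a positive distance apart.

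**Hypothesis Classes and Learning Rules.** We study three rules.

*(R1) Shortest network.* Fix a universal prefix-free machine. Let $|f|$ be the length, in nats, of the shortest program that, given $(n,d)$, prints a ReLU network with rational weights computing $f$. Any architecture is allowed, and $\sum_f e^{-|f|}\le1$. The rule returns any minimizer of $|f|$ over $V$.

*(R2) Typical network.* Fix a depth $K\ge1$ and consider fully connected networks of width $m$:
$$\phi^1=(W_1x/\sqrt d+b_1)_+,\qquad \phi^l=(W_l\phi^{l-1}+b_l)_+,\qquad f(x;\theta)=\langle a,\phi^K\rangle .$$
Under the prior $\pi_0$, all parameters are independent standard Gaussians. The rule samples from $\pi_0(\,\cdot\mid V)$.

*(R3) Adversarial training at equilibrium.* For the same networks, let $\ell(t)=\log(1+e^{-t})$ and $\lambda=n^2d$, and define
$$\widehat L_{\rm rob}(\theta)=\frac1n\sum_{i}\max_{\tilde x\in\mathcal B(x_i,\alpha)}\ell(y_if(\tilde x;\theta)),\qquad Q(\theta)\propto e^{-\lambda\widehat L_{\rm rob}(\theta)-\|\theta\|^2/2}.$$
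The rule runs Algorithm 1, with ties and subgradients resolved by a fixed measurable choice.

> **Algorithm 1: Adversarial Training with Weight Decay and Noise**
>
> Input: step size $\kappa>0$, radius $\alpha$, number of iterations $T$. Draw $\theta\sim\pi_0$ and repeat $T$ times:
> 1. Compute $\tilde x_i\in\arg\max_{\tilde x\in\mathcal B(x_i,\alpha)}\ell(y_if(\tilde x;\theta))$ for each $i$.
> 2. Set $g=\theta+\frac\lambda n\sum_i\nabla_\theta\ell(y_if(\tilde x_i;\theta))$.
> 3. Draw $\theta'$ from the density $p(\theta,\cdot)$ of $\mathsf N(\theta-\kappa g,2\kappa I)$.
> 4. Move to $\theta'$ with probability $\min\{1,Q(\theta')p(\theta',\theta)/(Q(\theta)p(\theta,\theta'))\}$.

**Assumption 1.** The distribution $P$ and the radius $\alpha$ are fixed. The quantities $d,\sigma,U,m$ depend on $n$ and satisfy:

1. $\sigma\log(nd)\to0$.
2. $\sigma^2d\to\infty$.
3. $n/(\sigma^2d)\to\infty$.
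4. For (R2) and (R3) only, $m\le n$ and $m\sigma^2d/n\to\infty$.

Condition (1) makes the noise small in any one direction. Condition (2) makes its total norm large, so that the training balls are disjoint. Condition (3) lets averages of inputs converge. For example, if $\sigma=d^{-a}$ with $0<a<1/2$, then $n=d^b$ is allowed for every $b>1-2a$. This includes $n\ll d$, $n\asymp d$ and every larger polynomial.

## 3. Main Result

### 3.1. An Exact Law of Robustness

Set $N=n/(2\sigma^2)$ and define
$$\Gamma_\alpha=\inf\Big\{\mathbb E\,r_y(z):\ r_\pm\ge0,\ \ r_+(z)+r_-(z')+\|z-z'\|^2\ge4\alpha^2\ \ \forall z,z'\in Z\Big\}.$$
This is the dual form of a partial transport problem between the classes, with reward $(4\alpha^2-\|z-z'\|^2)_+$. The reward $\mathbb 1\{\|z-z'\|\le2\alpha\}$ plays the corresponding role for optimal adversarial risk (Bhagoji et al., 2019). We have
$$4\alpha^2L^*\le\Gamma_\alpha\le4\alpha^2L^*_\alpha. \tag{1}$$
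For the first inequality take $z=z'$. For the second take $r_y(z)=4\alpha^2\,\mathbb 1\{\min_{\mathcal B(z,\alpha)}yF\le0\}$.

For continuous $f$, let $h_f(x)$ be the signed distance $\operatorname{dist}(x,\{f\le0\})-\operatorname{dist}(x,\{f\ge0\})$, clipped to $[-\alpha-1,\alpha+1]$. It is 1-Lipschitz. For $0\le\rho<\alpha+1$, we have $yf>0$ on $\mathcal B(x,\rho)$ exactly when $yh_f(x)>\rho$. Define
$$D(f)=\mathbb E\Big[|\eta(z)|\big(\alpha-\operatorname{sgn}(\eta(z))h_f(x)\big)_+^2+q(z)\big(|h_f(x)|-\alpha\big)_+^2\Big].$$
This measures how far $f$ is from giving test points their Bayes label at distance exactly $\alpha$ from the boundary. Finally, let
$$\Phi(f)=\max\{\Gamma_\alpha,\ 4\alpha^2L^*+D(f)\}.$$

**Theorem 3.1.** Under Assumption 1, for every $\varepsilon>0$, each of the following holds w.h.p.

1. For any given data-independent measure $\pi$ of mass at most one on continuous functions, which may depend on $n$,
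$$\int_V e^{N\Phi(f)}\,d\pi(f)\le e^{\varepsilon N}.$$
2. The shortest robust interpolator satisfies $\big|\min_{f\in V}|f|-N\Gamma_\alpha\big|\le\varepsilon N$.
3. Gaussian ReLU networks satisfy $N(\Gamma_\alpha-\varepsilon)\le-\log\pi_0(V)\le N(4\alpha^2L^*_\alpha+\varepsilon)$.

If the Bayes classifier is robust, the quantities in parts 2 and 3 both equal $(2\alpha^2L^*+o(1))\,n/\sigma^2$. In that case, no architecture or encoding improves on one hidden layer with Gaussian weights, to leading order.

### 3.2. Benign Overfitting

**Theorem 3.2.** Let Assumption 1 hold. There is a finite $\bar T=\bar T(n)$ such that the output $\hat f$ of (R1), of (R2), or of (R3) with any $T\ge\bar T$ has the following properties.

1. W.h.p., its robust training error at radius $\alpha$ is zero.
2. For every $P$ and every $\alpha>0$,
$$L(\hat f)\le L^*+4(L^*_\alpha-L^*)+o(1).$$
3. If $L^*_\alpha=L^*$ and $\eta(z)\neq0$ almost surely, then $L_\rho(\hat f)\to L^*$ for every $0\le\rho<\alpha$.
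4. If $L^*_\alpha=L^*$ and $|\eta(z)|<1$ almost surely, then $L_\rho(\hat f)\to1$ for every $\rho>\alpha$.

Part 2 assumes nothing about the decision boundary or the label noise. The limiting excess risk therefore vanishes as $\alpha\downarrow0$, for every $P$. In the two-cluster model, the clean and robust errors tend to $\beta$ for all $\beta\in(0,1/2)$ and all $\rho<\alpha<1$. Part 4 includes $\alpha=0$, so without the adversary the same rules are not robust at any fixed positive radius.

### 3.3. The Roles of Robustness and Sample Size

**Theorem 3.3.** Consider the two-cluster model with $U=e_1$. Assume conditions (1) and (2) of Assumption 1, and $d\le e^n$. Let $\hat f$ be the output of (R1).

1. If $\alpha=0$, then $L(\hat f)\to2\beta(1-\beta)$.
2. If $0<\alpha<1$ and $n/(\sigma^2d)\to0$, then $L(\hat f)\to\beta$ and
$$L_\rho(\hat f)\to\begin{cases}\beta,&0\le\rho<(1-2\beta)\alpha,\\ 1,&\rho>(1-2\beta)\alpha.\end{cases}$$

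One rule on one family of distributions thus shows three behaviors. It is tempered without robustness. With robustness and few samples, it has optimal clean error but fails completely at the training radius. With robustness and $n\gg\sigma^2d$, it is optimal at every radius below the training radius.

### 3.4. Discussion

**A Guarantee for Any Algorithm.** Suppose $\alpha>0$ and $L^*_\alpha=L^*>0$. Theorem 3.1 and inequality (6) below give, w.h.p. and simultaneously for all $f\in V$,
$$L(f)-L^*\le4L^*\left(\frac{|f|}{\min_{f'\in V}|f'|}-1\right)+o(1).$$
A robust interpolator that compresses to nearly minimal length is benign, however it was trained.

**Overfitting with Adversarial Training.** Our results are consistent with the negative ones cited above. A test input is at distance about $\sigma\sqrt{2d}\to\infty$ from every training input, so an attacker cannot move it onto a mislabeled example. Non-robust interpolation remains vulnerable here too.

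**Comparison with Theoretical Works.** In our units, Wang et al. (2024) require $d\ge C\max\{n/\sigma^2,n^2\log n\}$, $\beta\le1/C$ and a test radius at most $C^{-3/2}$, for a large constant $C$. Theorem 3.2 covers the complementary regime $n\gg\sigma^2d$, with any fixed depth, any signal distribution and any noise rate. For two clusters it reaches every radius below $1$, and their Theorem 3.2 shows that radius $1$ is impossible. When the signal direction is unknown, radii near $1$ require condition (3), by the Gaussian-prior argument of Schmidt et al. (2018) and Bhagoji et al. (2019).

Their result is stronger in other respects. It treats plain gradient descent, bounds the number of iterations, permits strongly log-concave noise, and includes $\rho=\alpha$. Our $\bar T$ may be exponentially large, and (R1) is an idealized, uncomputable rule.

## 4. Proof Sketch

We show that a fixed classifier is very unlikely to interpolate robustly, and even less likely if it generalizes badly. We then construct enough robust interpolators to match this bound, which leaves almost no mass for the bad ones. Complete proofs are in Appendix A.

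### 4.1. Generalization Guarantee

**Lemma 4.1.** Under Assumption 1, for every $\varepsilon>0$ there are events $E_n$ with $\mathbb P(E_n)\to1$ such that, for all large $n$ and every continuous $f$,
$$\mathbb P(E_n\cap\{f\in V\})\le e^{-N(\Phi(f)-\varepsilon)}.$$

Consider one cluster with majority label $+1$. The regions where $f$ is robustly positive and robustly negative are $2\alpha$ apart. Write their probabilities as $e^{-r_\pm/(2\sigma^2)}$. Fitting the sample then has exponent $(1-\beta)r_++\beta r_-$.

Gaussian concentration gives $\sqrt{r_+}+\sqrt{r_-}\ge2\alpha$. Under this constraint the best choice has $r_+>0$, so typical points are not $\alpha$-robust. This is what happens in Theorem 3.3(2).

The extremal regions for this constraint are half-spaces, which force the empirical means of the two label groups apart. When $n\gg\sigma^2d$, those means nearly coincide. For centered regions, Fathi's inequality gives the stronger constraint $r_++r_-\ge4\alpha^2$. Its unique minimizer is $r_+=0$, $r_-=4\alpha^2$, for every $\beta\in(0,1/2)$. The whole cost now falls on the mislabeled points. Since the regions need not be centered, the proof uses an exponential tilt to exploit the constraint on the means.

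### 4.2. Interpolation Guarantee

**Lemma 4.2.** Under Assumption 1, for every $\varepsilon>0$, w.h.p. some $f\in V$ has $|f|\le N(\Gamma_\alpha+\varepsilon)$.

The construction is a nearest-neighbor rule on heavily compressed training inputs. It stores just enough of each noise vector to put oppositely labeled points $2\alpha$ apart.

**Lemma 4.3.** Let $V'$ be the set of $\theta$ with $y_if(\cdot\,;\theta)\ge\log\lambda$ on every $\mathcal B(x_i,\alpha)$. Under Assumption 1, for every $\varepsilon>0$, w.h.p.
$$\pi_0(V')\ge e^{-N(4\alpha^2L^*_\alpha+\varepsilon)}.$$

A random neuron with threshold just above $\alpha$ is inactive on all training balls. Activating it on one whole ball requires a shift of $2\alpha$ in a Gaussian variable of variance about $\sigma^2$. This costs $2\alpha^2/\sigma^2$ nats, matching Lemma 4.1.

## 5. Conclusion

Robust interpolation has an exact information cost. With enough data and a robust Bayes classifier, that cost is proportional to the number of mislabeled examples, and learning rules that attain it overfit benignly. It remains open whether gradient descent attains it in polynomial time, what the constant is for non-Gaussian noise, and what happens exactly at $\rho=\alpha$.

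# Supplementary Material

## A. Missing Proofs

Write $\Lambda=\log(nd)$. Conditions (1) and (2) give $\Lambda^2\ll\sigma^{-2}\ll d$. Hence $n\Lambda^2=o(N)$ and $N=o(nd)$, while condition (3) gives $d=o(N)$. W.h.p., $\|x_i\|\le2\sigma\sqrt d$ for all $i$.

We use Gaussian concentration throughout: a $c$-Lipschitz function of $\xi\sim\gamma$, minus its mean, is sub-Gaussian with variance proxy $c^2$. In each lemma of Section 4, it suffices to prove the bound with $\varepsilon$ replaced by a quantity that tends to zero with $\varepsilon$.

### A.1. Proof of Lemma 4.1

We use Theorem 1.1 of Fathi (2018). If $\nu,\nu'$ are probability measures on $\mathbb R^d$ and $\nu$ has mean zero, then
$$W_2^2(\nu,\nu')\le2\,\mathrm{KL}(\nu\|\gamma)+2\,\mathrm{KL}(\nu'\|\gamma). \tag{2}$$
The tilt in the next lemma is a penalized version of the information projection of Csiszár (1984).

**Lemma A.1.** Fix $M\ge1$. To each nonempty open set $A\subset\mathbb R^d$ one can attach a probability measure $\nu_A$ on $A$, with mean $b_A$, and a number $R_A\ge M\|b_A\|^2$, such that the following hold.

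1. If $\xi_1,\dots,\xi_l\sim\gamma$ are independent with average $\bar\xi$, then
$$\mathbb E\big[\mathbb 1\{\xi_1,\dots,\xi_l\in A\}\,e^{-Ml\|\bar\xi\|^2/2}\big]\le e^{-lR_A/2}.$$
2. For all such sets $A,A'$, we have $W_2^2(\nu_A,\nu_{A'})\le R_A+R_{A'}$ and $W_2^2(\nu_A,\gamma)\le R_A$.

*Proof.* The function $\psi(t)=\log\int_Ae^{\langle t,\xi\rangle}d\gamma$ is finite, smooth and convex. Let $t$ minimize $\psi(t)+\|t\|^2/(2M)$, and set
$$d\nu_A=\mathbb 1_A\,e^{\langle t,\xi\rangle-\psi(t)}d\gamma .$$
Then $b_A=\nabla\psi(t)=-t/M$, and $H_A:=\mathrm{KL}(\nu_A\|\gamma)=-M\|b_A\|^2-\psi(t)$. Define $R_A=2H_A+M\|b_A\|^2$. If all $\xi_i$ lie in $A$, then
$$\frac1l\sum_i\log\frac{d\nu_A}{d\gamma}(\xi_i)=H_A+M\|b_A\|^2-M\langle b_A,\bar\xi\rangle\ge\frac{R_A}2-\frac M2\|\bar\xi\|^2 .$$
The product of the likelihood ratios has expectation one. This proves part 1.

Centering $\nu_A$ lowers its relative entropy by exactly $\|b_A\|^2/2$. Applying (2) to the centered measures and translating back gives
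$$W_2^2(\nu_A,\nu_{A'})\le2H_A-\|b_A\|^2+2H_{A'}-\|b_{A'}\|^2+\|b_A-b_{A'}\|^2\le R_A+R_{A'}.$$
For $A'=\mathbb R^d$ we have $\nu_{A'}=\gamma$ and $R_{A'}=0$, which gives the last claim. ∎

*Proof of Lemma 4.1.* Let $\varepsilon\in(0,1)$ and $M=\varepsilon^{-2}$. Constants $C$ depend only on $Z$ and $\alpha$.

**Step 1: the event.** Partition $Z$ into finitely many Borel cells $Z_1,\dots,Z_J$ of diameter at most $\varepsilon$, on each of which $\eta$ varies by at most $\varepsilon$. Pick $c_j\in Z_j$. Example $i$ has *type* $(j,y)$ if $z_i\in Z_j$ and $y_i=y$. Let $p_{j,y}$ be the probability of this type and $n_{j,y}$ its count. Let $\bar\xi_{j,y}$ be the average noise vector of the type, or zero if the type is absent.

Let $E_n$ be the event that
$$n_{j,y}\ge(1-\varepsilon)np_{j,y}\ \text{ for all }j,y,\qquad \frac M2\sum_{j,y}n_{j,y}\|\bar\xi_{j,y}\|^2\le\varepsilon N.$$
The left side of the last inequality has expectation at most $MJd=o(N)$. Markov's inequality and the law of large numbers give $\mathbb P(E_n)\to1$.

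**Step 2: the probability of interpolation.** Fix $f$, write $h=h_f$, and set
$$A_{j,y}=\{\xi:\ yh(Uc_j+\sigma\xi)>\alpha-\varepsilon\},\qquad r_{j,y}=\sigma^2R_{A_{j,y}}.$$
If $A_{j,y}$ is empty, set $r_{j,y}=\infty$, with the convention $0\cdot\infty=0$.

If $f\in V$, every example of type $(j,y)$ has $\xi_i\in A_{j,y}$. Condition on all $(z_i,y_i)$ and apply Lemma A.1(1) independently to each type. This gives
$$\mathbb P(E_n\cap\{f\in V\})\le\exp\Big(\varepsilon N-(1-\varepsilon)N\sum_{j,y}p_{j,y}r_{j,y}\Big). \tag{3}$$

**Step 3: two constraints.** The constraints below are trivial when a set involved is empty, so assume otherwise. Since $h$ is 1-Lipschitz, the sets $Uc_j+\sigma A_{j,+}$ and $Uc_l+\sigma A_{l,-}$ are at distance at least $2(\alpha-\varepsilon)_+$. Take the expected squared distance under an optimal coupling of the two tilted measures. Lemma A.1 gives $\sigma\|b_{A_{j,y}}\|\le\varepsilon\sqrt{r_{j,y}}$, and therefore
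$$4(\alpha-\varepsilon)_+^2\le\|c_j-c_l\|^2+2\varepsilon\|c_j-c_l\|\big(\sqrt{r_{j,+}}+\sqrt{r_{l,-}}\big)+r_{j,+}+r_{l,-}.$$
The middle term is at most $C\varepsilon$ unless $r_{j,+}+r_{l,-}>4\alpha^2$. In either case,
$$r_{j,+}+r_{l,-}+\|z-z'\|^2\ge4\alpha^2-C\varepsilon\qquad(z\in Z_j,\ z'\in Z_l). \tag{4}$$

Next, let $\bar h_j=\mathbb E_{\xi\sim\gamma}\,h(Uc_j+\sigma\xi)$. Coupling $\nu_{A_{j,y}}$ with $\gamma$ gives $\alpha-\varepsilon-y\bar h_j\le\sqrt{r_{j,y}}$. Since $|\bar h_j|\le\alpha+1$,
$$r_{j,y}\ge(\alpha-y\bar h_j)_+^2-C\varepsilon. \tag{5}$$
Thus $r'_{j,y}=r_{j,y}+C\varepsilon$ satisfies (4) and (5) without error terms.

**Step 4: the exponent.** By (4), $r'$ is feasible in the definition of $\Gamma_\alpha$. Hence $\sum p_{j,y}r'_{j,y}\ge\Gamma_\alpha$.

For the other term of $\Phi$, we claim that
$$r'_{j,+}+r'_{j,-}\ge4\alpha^2+(|\bar h_j|-\alpha)_+^2 .$$
If $|\bar h_j|\le\alpha$, this is (4) with $z=z'$. Otherwise (5) shows that one summand is at least $(\alpha+|\bar h_j|)^2\ge4\alpha^2+(|\bar h_j|-\alpha)^2$.

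On a cell of positive probability, let $\eta_j=\mathbb E[y\mid z\in Z_j]$ and $q_j=(1-|\eta_j|)/2$. Then
$$\sum_y\frac{p_{j,y}}{P(z\in Z_j)}\,r'_{j,y}=q_j(r'_{j,+}+r'_{j,-})+|\eta_j|\,r'_{j,\operatorname{sgn}\eta_j}\ge\Psi(\eta_j,\bar h_j),$$
where
$$\Psi(e,t)=\tfrac{1-|e|}2\big(4\alpha^2+(|t|-\alpha)_+^2\big)+e_+(\alpha-t)_+^2+(-e)_+(\alpha+t)_+^2 .$$

The function $\Psi$ is $C$-Lipschitz on $[-1,1]\times[-\alpha-1,\alpha+1]$. For $z\in Z_j$, we have $|\eta(z)-\eta_j|\le\varepsilon$ and $\mathbb E_\xi|h(Uz+\sigma\xi)-\bar h_j|\le\varepsilon+\sigma$. Once $\sigma\le\varepsilon$, it follows that
$$\sum_{j,y}p_{j,y}r'_{j,y}\ge\mathbb E\,\Psi(\eta(z),h(x))-C\varepsilon=4\alpha^2L^*+D(f)-C\varepsilon .$$
Therefore $\sum p_{j,y}r_{j,y}\ge\Phi(f)-C\varepsilon$. Since $\Phi\le C$, substitution into (3) completes the proof. ∎

### A.2. Proof of Lemma 4.2

We compress a Gaussian vector by recording its extreme coordinates, an idea used by No & Weissman (2016).

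**Lemma A.2.** Suppose $R/\log d\to\infty$ and $R/d\to0$. There is a map $\xi\mapsto v$, which we call the code of level $R$, with the following properties for $\xi\sim\gamma$.

1. The vector $v$ has $s\to\infty$ nonzero entries, all of the same deterministic magnitude, and $\|v\|^2=(1+o(1))R$.
2. Its support and signs can be written in $(1+o(1))R/2$ nats.
3. For fixed $e\in\mathbb R^d$, the variable $\langle v,e\rangle$ is centered and sub-Gaussian with proxy $\|e\|^2$. The variable $\langle v,\xi-v\rangle$ is centered and sub-Gaussian with proxy $\|v\|^2$.

*Proof.* Take $s=\lceil R/(2\log(d/R))\rceil$ disjoint blocks of $B=\lfloor d/s\rfloor$ coordinates. Then $s,B\to\infty$ and $\log(2B)\sim\log(d/R)$. Let $t_B=\mathbb E\max_{j\le B}|\xi_j|$, so that $t_B\sim\sqrt{2\log B}$.

In each block, find the coordinate of $\xi$ with the largest absolute value. Set that coordinate of $v$ to $t_B$ times its sign, and set all other coordinates to zero. Then $\|v\|^2=st_B^2\sim R$, and there are $(2B)^s$ possible values. This proves parts 1 and 2.

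By symmetry, $v=\mathbb E[\xi\mid v]$. Jensen's inequality gives $\mathbb E\exp\langle v,e\rangle\le\exp(\|e\|^2/2)$. Finally, $\langle v,\xi\rangle$ is $t_B$ times the sum of the block maxima. It is a $\|v\|$-Lipschitz function of $\xi$ with mean $\|v\|^2$. ∎

*Proof of Lemma 4.2.* Let $\varepsilon$ be small. Choose feasible functions $r_\pm\le4\alpha^2$ with $\mathbb E\,r_y(z)\le\Gamma_\alpha+\varepsilon$. This is possible because truncation at $4\alpha^2$ preserves feasibility.

Take a finite $\varepsilon/2$-net of $Z$, map it by $U$, and round every coordinate to a multiple of $1/\lceil\sqrt d/\varepsilon\rceil$. The resulting integer vectors have $\ell_1$ norm $O(d)$, so the rounded net can be written in $O(d)$ nats. For each $i$, choose a rounded net point $c_i$, depending only on $z_i$, with $\|Uz_i-c_i\|\le\varepsilon$.

Condition on all $(z_i,y_i)$. Let $r_i=r_{y_i}(z_i)+\sqrt\varepsilon$, let $v_i$ be the code of $\xi_i$ of level $r_i/\sigma^2$, and set
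$$\hat x_i=c_i+\sigma v_i .$$
These levels are within constant factors of each other, so Lemma A.2 applies uniformly. By part 3 and a union bound, w.h.p. all of
$$\sigma\langle\xi_i,c_l\rangle,\quad\sigma\langle v_i,c_l\rangle,\quad\sigma^2\langle\xi_i-v_i,v_l\rangle\qquad(\text{all }i,l),\qquad\sigma^2\langle v_i,v_l\rangle\quad(i\ne l)$$
are $O(\sigma\sqrt\Lambda)=o(1)$. For $y_i\ne y_l$, feasibility then gives
$$\|\hat x_i-\hat x_l\|^2=\|c_i-c_l\|^2+r_i+r_l+o(1)\ge4\alpha^2+\sqrt\varepsilon .$$

We have $x_i-\hat x_i=(Uz_i-c_i)+\sigma(\xi_i-v_i)$. So the signed distance from $x_i$ to the hyperplane bisecting $\hat x_i$ and $\hat x_l$ is
$$\frac{\|\hat x_i-\hat x_l\|}2+\frac{\langle x_i-\hat x_i,\hat x_i-\hat x_l\rangle}{\|\hat x_i-\hat x_l\|}\ge\sqrt{\alpha^2+\sqrt\varepsilon/4}-\varepsilon-o(1)>\alpha+\varepsilon .$$
Round the common magnitude of the nonzero entries of each $\sigma v_i$ to a multiple of $(nd)^{-3}$. This changes the estimates by $o(1)$.

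Every point of $\mathcal B(x_i,\alpha)$ is now strictly closer to $\hat x_i$ than to any $\hat x_l$ of the opposite label. Hence
$$f(x)=\max_{i:y_i=1}\big(2\langle\hat x_i,x\rangle-\|\hat x_i\|^2\big)-\max_{l:y_l=-1}\big(2\langle\hat x_l,x\rangle-\|\hat x_l\|^2\big)$$
belongs to $V$. If only one label occurs, use a constant instead.

A fixed program converts the $\hat x_i$ and their labels into a rational ReLU network for $f$. By the law of large numbers,
$$|f|\le(1+o(1))\sum_i\frac{r_i}{2\sigma^2}+O(n\Lambda+d)\le N\big(\Gamma_\alpha+\varepsilon+\sqrt\varepsilon+o(1)\big).\qquad∎$$

### A.3. Proof of Lemma 4.3

As in Harel et al. (2024), one part of the network computes a reference classifier and another corrects its mistakes.

**Step 1: the reference classifier.** By the definition of $L^*_\alpha$ and rescaling, there is a continuous $F_0$ with $P(\min_{\mathcal B(z,\alpha)}yF_0<3)\le L^*_\alpha+\varepsilon$. Two-layer ReLU networks are uniformly dense on compact sets (Leshno et al., 1993). So there is a network
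$$F(z)=\sum_{s=1}^{m_0}a_s(\langle u_s,z\rangle+b_s)_+,$$
independent of $n$, that is within $1$ of $F_0$ on the $\alpha$-neighborhood of $Z$. Let $C_F$ bound $|F|$ on that neighborhood.

Call $i$ *good* if $y_iF\ge2$ on $\mathcal B(z_i,\alpha)$, and *bad* otherwise. W.h.p. at most $(L^*_\alpha+2\varepsilon)n$ indices are bad. Which indices are bad does not depend on the noise vectors.

**Step 2: typical weights.** Let
$$\mathcal K=\{\zeta:\ \|\zeta\|\le\sqrt d+2,\ \ |\langle\zeta,x_i\rangle|\le\sigma\Lambda\sqrt d\ \text{ for all }i\}.$$
Since $\|x_i\|\le2\sigma\sqrt d$, we have $\gamma(\mathcal K)\ge1-e^{-2}-2ne^{-\Lambda^2/8}\ge1/2$. For $\zeta\in\mathcal K$ and $\tilde x$ in any training ball,
$$|\langle\zeta,\tilde x\rangle|/\sqrt d\le\alpha+o(1).$$
As $\mathcal K$ is symmetric, for every $v$ and every $\tau\in(0,1]$,
$$\gamma(v+\tau\mathcal K)=e^{-\|v\|^2/2}\int_{\tau\mathcal K}\cosh\langle v,\zeta\rangle\,d\gamma(\zeta)\ge\tfrac12\tau^de^{-\|v\|^2/2}.$$

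**Step 3: neurons for the signal.** For $s\le m_0$, give neuron $s$ of the first layer the bias $b_s$ and any weight vector in $\sqrt d\,Uu_s+\tau\mathcal K$. W.h.p., for all $i$ and $\|\delta\|\le\alpha$, its preactivation at $x_i+\delta$ is within $\tau\alpha+o(1)$ of $\langle u_s,z_i+U^\top\delta\rangle+b_s$. Fix $\tau$ small enough that
$$\Big|\sum_{s\le m_0}a_s\phi^1_s(x_i+\delta)-F(z_i+U^\top\delta)\Big|\le1 .$$
These choices of weight vectors have prior probability $e^{-O(d)}$.

**Step 4: neurons for the bad examples.** Without looking at the noise, split the bad indices into at most $m/2+2$ groups $I$. Each group has a common label $y_I$ and size at most $\lceil2n/m\rceil=o(\sigma^2d)$. Since $m\to\infty$, we can assign one group to each remaining first-layer neuron, adding empty groups as needed. Set
$$v_I=\frac{2\alpha+3\varepsilon}{\sigma\sqrt d}\sum_{l\in I}\xi_l .$$

By Gaussian tail bounds, w.h.p. and uniformly in $I$ and $i$,
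$$\|v_I\|^2=(1+o(1))(2\alpha+3\varepsilon)^2|I|/\sigma^2=o(d),$$
$$\frac{\langle v_I,x_i\rangle}{(2\alpha+3\varepsilon)\sqrt d}=\mathbb 1\{i\in I\}\frac{\|\xi_i\|^2}d+O\Big(\sqrt{\frac{|I|\Lambda}d}+\frac{\sqrt{|I|\Lambda}}{\sigma d}\Big)=\mathbb 1\{i\in I\}+o(1).$$
The two error terms come from $\sum_{l\in I\setminus\{i\}}\langle\xi_l,\xi_i\rangle$ and from $\sum_{l\in I}\langle\xi_l,Uz_i\rangle$.

Give neuron $I$ the bias $-(\alpha+\varepsilon)$ and any weight vector in $v_I+\mathcal K$. On $\mathcal B(x_i,\alpha)$, its preactivation is at least $\varepsilon$ if $i\in I$, and negative otherwise. These choices of weight vectors have prior probability at least
$$2^{-m}\exp\Big(-\frac12\sum_I\|v_I\|^2\Big)\ge\exp\Big(-N\big[(2\alpha+3\varepsilon)^2(L^*_\alpha+2\varepsilon)+o(1)\big]\Big).$$
For every such choice, the function
$$g=(1+\log\lambda)\Big(\sum_{s\le m_0}a_s\phi^1_s+\frac{C_F+2}\varepsilon\sum_{I\neq\emptyset}y_I\phi^1_I\Big)$$
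satisfies $y_ig\ge1+\log\lambda$ on every $\mathcal B(x_i,\alpha)$.

**Step 5: the remaining parameters.** If $K=1$, use the coefficients of $g$ as output weights. If $K\ge2$, let two neurons of the second layer compute $g_+$ and $(-g)_+$. Let two neurons of each later layer copy them. Let the output be their difference, with zero weight on all other neurons.

Including the first-layer biases, we have prescribed $O(m)$ scalar parameters, each of size $O(\Lambda)$. Restrict all unprescribed parameters after the first layer to $[-nd,nd]$. This has prior probability at least $1/2$.

The depth is fixed, and all widths, weights and inputs on the training balls are polynomially bounded in $nd$. So there is a constant $C'$ such that moving each prescribed parameter by at most $(nd)^{-C'}$ changes the output on these balls by at most $1$. The prescribed parameters fall within these tolerances with prior probability $e^{-O(m\Lambda^2)}$.

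Every resulting network lies in $V'$. Multiplying the probabilities and using $d+m\Lambda^2=o(N)$ proves the lemma. ∎

### A.4. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Apply Lemma 4.1 with $\varepsilon/2$. Fubini's theorem gives
$$\mathbb E\Big[\mathbb 1_{E_n}\int_Ve^{N\Phi(f)}d\pi(f)\Big]\le e^{\varepsilon N/2},$$
and Markov's inequality proves part 1. Since $\Phi\ge\Gamma_\alpha$, the choices $\pi(\{f\})=e^{-|f|}$ and $\pi=\pi_0$ give the lower bounds in parts 2 and 3. Lemmas 4.2 and 4.3 give the upper bounds. ∎

*Proof of Theorem 3.2.* Let
$$V_{\rm bad}=\{f\in V:\ D(f)\ge4\alpha^2(L^*_\alpha-L^*)+3\varepsilon\},\qquad w=e^{-N(4\alpha^2L^*_\alpha+\varepsilon)}.$$
By Theorem 3.1(1), w.h.p. both priors above give $V_{\rm bad}$ mass at most $e^{-\varepsilon N}w$.

For (R1), Lemma 4.2 and (1) give $e^{-|\hat f|}\ge w$, so $\hat f\notin V_{\rm bad}$.

For (R2), Lemma 4.3 gives $\pi_0(V_{\rm bad}\mid V)\le e^{-\varepsilon N}$.

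For (R3), we have $\lambda\widehat L_{\rm rob}\le1$ on $V'$, so $\int e^{-\lambda\widehat L_{\rm rob}}d\pi_0\ge w/e$. Outside $V$, we have $\lambda\widehat L_{\rm rob}\ge nd\log2$. Since $N=o(nd)$,
$$Q(V^c\cup V_{\rm bad})\le e\big(2^{-nd}/w+e^{-\varepsilon N}\big)\to0 .$$
Algorithm 1 is a Metropolis–Hastings chain with everywhere positive target and proposal densities. It is therefore irreducible and aperiodic, and converges to $Q$ in total variation from almost every starting point (Tierney, 1994, Theorem 1). By dominated convergence, there is a finite $\bar T$ beyond which the expected total variation distance is at most $1/n$.

For all three rules, we conclude that w.h.p. $\hat f\in V$ and
$$D(\hat f)\le4\alpha^2(L^*_\alpha-L^*)+o(1).$$

It remains to convert this into bounds on the test errors. Write $s=\operatorname{sgn}\eta(z)$. If $\operatorname{sgn}f(x)\ne s$, then $sh_f(x)\le0$. For $\alpha>0$, this gives
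$$L(f)-L^*=\mathbb E\big[|\eta(z)|\,\mathbb 1\{\operatorname{sgn}f(x)\ne s\}\big]\le D(f)/\alpha^2, \tag{6}$$
which proves part 2.

In parts 3 and 4 we have $D(\hat f)\to0$. For $0\le\rho<\alpha$ and $t>0$,
$$L^*\le L_\rho(f)\le L^*+\mathbb P(sh_f(x)\le\rho)\le L^*+P(|\eta|\le t)+\frac{D(f)}{t(\alpha-\rho)^2}.$$
For $\alpha<\rho<\alpha+1$,
$$1-L_\rho(f)\le\mathbb P(|h_f(x)|>\rho)\le P(q\le t)+\frac{D(f)}{t(\rho-\alpha)^2}.$$
Let $n\to\infty$ and then $t\to0$. Larger values of $\rho$ follow by monotonicity. ∎

### A.5. Proof of Theorem 3.3

**Part 1.** This adapts the argument of Manoj & Srebro (2023) to our data model. Condition on the set of flipped labels, and let $\hat\beta\to\beta$ be their fraction. Write $\mathrm H$ and $\mathrm{kl}$ for the binary entropy and binary relative entropy.

For fixed $f$, let $p_f=\mathbb P(\operatorname{sgn}f(x)\ne z)$. The conditional probability that $f\in V$ is at most $p_f^{\hat\beta n}(1-p_f)^{(1-\hat\beta)n}$. Weighting by $e^{-|f|}$ and applying Markov's inequality, w.h.p. every $f\in V$ satisfies
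$$|f|+\log n\ge n\mathrm H(\hat\beta)+n\,\mathrm{kl}(\hat\beta\|p_f). \tag{7}$$

For a matching construction, cut $[-2,2]$ into $J=4n^3d$ equal intervals. The first coordinate of $x$ has density at most $1/\sigma\le\sqrt d$. So w.h.p. the first coordinates of the training inputs lie in the interiors of distinct intervals.

There are at most $(2J)^n$ ways to choose $n$ intervals and assign signs to them with exactly $\hat\beta n$ minus signs. Draw a vector in $\{\pm1\}^J$ with independent entries, each negative with probability $\hat\beta$. It matches any given assignment with probability $e^{-n\mathrm H(\hat\beta)}$. By a union bound, some list of $\lceil e^{n\mathrm H(\hat\beta)}(n\log(2J)+1)\rceil$ vectors contains a match for every assignment.

Given $n$, $d$ and $\hat\beta n$, a program can find the first such list by exhaustive search. Supply it with the index of a vector that matches the observed signs $y_iz_i$. It prints a piecewise linear function of the first coordinate, with one tent on each interval. The sign of each tent is the sign of its interval times the corresponding entry of the vector. This function interpolates and has length $n\mathrm H(\hat\beta)+O(\log n)$, since $d\le e^n$.

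Now (7) gives $\mathrm{kl}(\hat\beta\|p_{\hat f})\to0$, so $p_{\hat f}\to\beta$. Therefore
$$L(\hat f)=\beta+(1-2\beta)p_{\hat f}\to2\beta(1-\beta).$$

**Part 2.** For $c\in\{\pm1\}$, let $\bar h_c=c\,\mathbb E\,h_f(ce_1+\sigma\xi)$. By Gaussian concentration, a fixed $f$ robustly fits a clean example of cluster $c$ with probability at most $e^{-(\alpha-\bar h_c)_+^2/(2\sigma^2)}$. For a flipped example, the bound is $e^{-(\alpha+\bar h_c)_+^2/(2\sigma^2)}$.

Condition on all $(z_i,y_i)$, weight by $e^{-|f|}$ and apply Markov's inequality. Since the frequencies of the four types converge, w.h.p. every $f\in V$ satisfies
$$\frac{|f|}N\ge\frac{G(\bar h_1)+G(\bar h_{-1})}2-o(1),\qquad G(t)=(1-\beta)(\alpha-t)_+^2+\beta(\alpha+t)_+^2. \tag{8}$$
The convex function $G$ has the unique minimizer $(1-2\beta)\alpha$, with value $4\beta(1-\beta)\alpha^2$.

To match (8), fix $\alpha'>\alpha$ and a cluster $c$. For its examples, set
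$$t_i=\alpha'\big(y_i-(1-2\beta)c\big),\qquad\zeta=\sum_{i:z_i=c}t_i\xi_i/\|t\|.$$
Conditionally, $\zeta\sim\gamma$. The level $R=\|t\|^2/\sigma^2=(4\beta(1-\beta)\alpha'^2+o(1))N$ satisfies the hypotheses of Lemma A.2, because $n\ll\sigma^2d$. Let $v$ be the code of $\zeta$ of level $R$, and let $u=v/\|v\|$. Then $\sigma\langle u,\zeta\rangle=(1+o(1))\|t\|$ and $\langle u,e_1\rangle=o(1)$.

Each vector $\xi_i-t_i\zeta/\|t\|$ is Gaussian with covariance at most $I$, and is independent of $\zeta$. Hence w.h.p. $\langle u,x_i\rangle=t_i+o(1)$ throughout the cluster. The affine function
$$g_c(x)=\langle u,x\rangle+(1-2\beta)c\alpha'$$
therefore satisfies $y_ig_c(x_i)=\alpha'+o(1)$, and fits cluster $c$ robustly. This remains true after its scale and offset are rounded to multiples of $(nd)^{-3}$.

Since $\alpha<1$, w.h.p. the first coordinate has sign $c$ on every training ball of cluster $c$. Thus
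$$f(x)=\max\big\{\min\{\langle e_1,x\rangle,g_1(x)\},\ \min\{-\langle e_1,x\rangle,g_{-1}(x)\}\big\}$$
belongs to $V$. Adding the lengths of the two codes gives $|f|\le(4\beta(1-\beta)\alpha'^2+o(1))N$.

Letting $\alpha'\downarrow\alpha$ and comparing with (8), the shortest interpolator has $\bar h_c\to(1-2\beta)\alpha$ for both clusters. Its signed distance has variance at most $\sigma^2$ on each cluster. Hence $z\,h_{\hat f}(x)\to(1-2\beta)\alpha$ on test data, which gives all the stated limits. ∎
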